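\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Fractals Made Thinner:\\ A Square Law for the Dimension Lost by Denoising Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does a diffusion model with a perfect score reproduce the fractal dimension of its data?

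We prove that the deterministic DDIM sampler loses dimension on every Ahlfors regular, uniformly non-flat distribution of dimension $s<n$ in $\R^n$. If the logSNR steps have size of order $h$ and the chain is run to zero noise, its samples lie on a set of packing dimension at most $s-ch^2$. No self-similarity or separation is assumed. The loss has exact order $h^2$ for every regular fractal on the line and for all products of these. At a small noise level $\sigma$, and in every ambient dimension, the Hellinger error of each such distribution has exact order $\min\{1,h\sqrt{\log(1/\sigma)}\}$. The proof shows that the inverse chain contracts like an iterated function system, and that passages through the gaps of the data leave a bias which later steps do not remove.
\end{abstract}

\section{Introduction}

Dooms \cite{dooms} proposed reading the DDIM chain \cite{ddim} as a partitioned iterated function system, in order to learn how the noise schedule controls the fractal dimension of what is generated. The dimension formulas in that work concern a fixed point of the iterated chain and start from a Gaussian model of the data. Here the data are themselves fractal. We follow the chain to zero noise and study the law $\nu$ of the sample.

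The probability flow ODE returns the data distribution $\mu$ exactly. We show that DDIM, its discretisation with steps of order $h$, satisfies
\[
\dim_P\nu\;\le\;\dim\mu-ch^2
\]
for every regular non-flat fractal $\mu$. The paper has four parts.

\begin{itemize}
\item \textbf{Contraction structure (Section~\ref{sec:contraction}).} In units of the noise level, the inverse chain contracts exponentially at most locations and scales. This controls the distortion of the sampled density.
\item \textbf{Two-regime structure (Section~\ref{sec:regimes}).} On a positive fraction of scales the sampler misplaces a proportion of order $h$ of the mass. Small and large steps require different arguments.
\item \textbf{Geometry of the output (Section~\ref{sec:geometry}).} The local dimension of $\nu$ is $n$ plus the sum of the Lyapunov exponents. Theorem~\ref{thm:main} is the square law, and Theorem~\ref{thm:sharp} gives the matching bounds.
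\item \textbf{Practical implications (Section~\ref{sec:practice}).} We find the order of the sampling error for each distribution in the class.
\end{itemize}

The convergence theory of DDIM \cite{li,liang,tang} bounds the error from above at a positive noise level. Like these works, we track a density ratio along trajectories. Ashiq et al.\ \cite{ashiq} showed that deterministic trajectories can linger between two modes of a Gaussian mixture, which is related to our use of gaps. Lyapunov exponents of generative flows have been studied for data on manifolds \cite{chandra}.

The closest mathematical precedent is dimension drop for harmonic measure. Carleson \cite{carleson} found it for certain self-similar Cantor sets. Azzam \cite{azzam} proved it for uniformly non-flat regular boundaries of dimension at least $n-1$. In lower dimension it can fail \cite{djj,cjt}, whereas for DDIM there are no such exceptions. Our passage from a local bias to a loss of dimension follows Bourgain \cite{bourgain} and Batakis \cite{batakis}. The main work is to produce that bias.

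\section{Background}

\subsection{The DDIM Chain}

Let $\mu$ be a probability measure with compact support $K\subset\R^n$. We divide the usual DDIM iterate by $\sqrt{\bar\alpha}$, so that the noise level is $\sigma=\sqrt{(1-\bar\alpha)/\bar\alpha}$, and number the steps in the order of execution. After rescaling the data, $\sigma_0=1$. Fix $M\ge1$. For $0<h\le1$ we allow any schedule with
\[
\sigma_k=e^{-t_k},\qquad t_0=0,\qquad h\le h_k:=t_{k+1}-t_k\le Mh .
\]
The logSNR step is $2h_k$. Put $\theta_k=e^{h_k}-1$. Constants $c,C>0$ depend only on $\mu$, $M$ and any displayed subscripts, and may change from line to line.

The noised data have density
\[
p_k=(2\pi\sigma_k^2)^{-n/2}e^{-\psi_k},\qquad \psi_k(x)=-\log\int e^{-|x-y|^2/2\sigma_k^2}\,d\mu(y).
\]
Write $\E_x$ for expectation under the posterior law of the clean point $y$, and put $\hat x=\E_x y$. The DDIM step with the exact score is
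\[
x_{k+1}=\Phi_k(x_k),\qquad \Phi_k(x)=\hat x+e^{-h_k}(x-\hat x).
\]
We draw $x_0$ from $p_0$, write $q_k$ for the density of $x_k$, and set $f_k=\log(q_k/p_k)$. Lemma~\ref{lem:step} shows that $x_k$ converges almost surely to a point $x_\infty\in K$, whose law is $\nu$. We also write $q_\infty=\nu$ and $p_\infty=\mu$. Any other positive initial density, such as a Gaussian, gives an output law with the same null sets and hence the same dimension.

We omit the index $k$ when it is clear, and use the notation
\begin{gather*}
\eps=\frac{x-\hat x}{\sigma},\qquad Z=\frac{y-\hat x}{\sigma},\qquad \Sigma=\E_x ZZ^\top,\\
Y=\ip{\eps}{Z}-|Z|^2,\qquad R=2+\frac{\dist(x,K)}{\sigma}.
\end{gather*}
Let $P:\R^n\to K$ be a Borel nearest-point map.

\subsection{Regular Fractals and Their Partitions}

\begin{definition}[Regular non-flat fractal]
Throughout, $0<s<n$, and for all $\xi\in K$ and $0<\rho\le1$ we assume:
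\begin{itemize}
\item[(AR)] $C^{-1}\rho^s\le\mu(B(\xi,\rho))\le C\rho^s$.
\item[(NF)] For every affine hyperplane $\Pi$, some point of $K\cap B(\xi,\rho)$ is at distance at least $\eta\rho$ from $\Pi$. Here $\eta\in(0,1)$ is fixed.
\end{itemize}
\end{definition}

When $s>n-1$, (AR) implies (NF), as one sees by covering a thin slab with balls. In particular (NF) is automatic on the line. Both conditions hold for the natural measure on a self-similar set of dimension below $n$ that satisfies the open set condition and lies in no hyperplane \cite{hutchinson}. Connected sets such as the Sierpi\'nski carpet are included.

The packing dimension $\dim_P\nu$ is the infimum of the packing dimensions of sets of full measure. It equals the essential supremum of the upper local dimension, and it bounds the Hausdorff dimension from above \cite[Chapter 10]{falconer}.

\begin{lemma}[Posterior Estimates]\label{lem:post}
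The following hold at every noise level $\sigma=e^{-t}\le1$.
\begin{enumerate}
\item[(a)] For a suitable constant $C_*$, the function $U=\psi-st+C_*$ satisfies $U\ge e$ and $U\asymp R^2$.
\item[(b)] $\E_x|x-y|^a\le C_a(\sigma R)^a$ for all $a\ge0$.
\item[(c)] $\E_x\dist(y,\Pi)\ge c\sigma/R$ for every hyperplane $\Pi$. In particular $\Sigma\succeq cR^{-2}I$.
\item[(d)] If $\xi\in K$ and $\ell\ge\sigma$, then $\int_{\{|Px-\xi|\le\ell\}}R^a p\le C_a\ell^s$. If also $\ell\le1$, then $p(B(\xi,\ell/24))\ge c\ell^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every ball of radius $\rho$ has mass at most $C\rho^s$, so $\int e^{-|x-y|^2/4\sigma^2}d\mu\le C\sigma^s$. Together with the mass of $B(Px,\sigma)$, this gives
\[
c\sigma^se^{-(R-1)^2/2}\le e^{-\psi}\le C\sigma^se^{-(R-2)^2/4},\qquad \E_x e^{|x-y|^2/4\sigma^2}\le e^{CR^2}.
\]
Parts (a) and (b) follow.

For (c), half of the posterior lies in $K\cap B(x,C\sigma R)$. Cover this set by boundedly overlapping balls of radius $\sigma/R$ centred in it. On each ball the posterior density with respect to $\mu$ varies by a bounded factor. By (NF) and (AR), a fixed proportion of the mass of each ball is at distance at least $\eta\sigma/(4R)$ from $\Pi$.

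For (d), write $x=y+\sigma G$ with $y\sim\mu$ and $G$ standard Gaussian. Then $R\le2+|G|$ and $|Px-y|\le2\sigma|G|$. Condition on $G$ and apply (AR).
\end{proof}

\begin{lemma}[Surrounded Points]\label{lem:surround}
There is $\kappa\in(0,1/100)$ with the following property. If $\xi\in K$, $\ell\le1$ and $K'=K\cap B(\xi,\ell/10)$, then some $\zeta\in K'$ satisfies $\max_{y\in K'}\ip{y-\zeta}{v}\ge2\kappa\ell$ for all unit vectors $v$.
\end{lemma}

\begin{proof}
Take an $\eta/8$-net $v_1,\dots,v_J$ of the sphere and put $\kappa=(\eta/10)^J/20$. Let $E_i$ be the set of $\zeta\in K'$ for which the inequality fails for some $v$ within $\eta/8$ of $v_i$. Any $\zeta,\zeta'\in E_i$ satisfy
\[
|\ip{\zeta-\zeta'}{v_i}|\le2\kappa\ell+\eta|\zeta-\zeta'|/8 .
\]
So in a ball of radius $\rho\ge16\kappa\ell/\eta$ centred on $K$, the set $E_i$ lies within $3\eta\rho/8$ of a hyperplane. Applying (NF) at radius $\rho/2$ gives a sub-ball of radius $\eta\rho/10$, centred on $K$, that misses $E_i$. Start from $B(\xi,\ell/10)$ and do this for $i=1,\dots,J$. The last centre is the required point.
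\end{proof}

Fix $L\ge4M$ with $4e^{-L}\le\kappa$, and put $\ell_m=e^{-Lm}$. By \cite[Theorem 2.1]{krs} there are finite Borel partitions $\D_m$ of $K$, each refining the previous one, and centres $\xi_Q\in K$ with
\[
K\cap B(\xi_Q,\ell_m/3)\subset Q\subset B(\xi_Q,2\ell_m)\qquad(Q\in\D_m).
\]
We replace each cube $Q$ by $P^{-1}(Q)$, so that $\D_m$ partitions $\R^n$.

Apply Lemma~\ref{lem:surround} at $(\xi_Q,\ell_m)$. The child of $Q$ containing $\zeta$ is its \emph{interior child} $Q^*$. Then $K\cap Q^*\subset B(\xi_Q,\ell_m/6)$, and for every $\xi\in K\cap Q^*$ and every unit vector $v$,
\begin{equation}\label{eq:surround}
\text{there is $y_0\in K$ with } |y_0-\xi|\le\ell_m\text{ and }\ip{y_0-\xi}{v}\ge\kappa\ell_m .
\end{equation}
By Lemma~\ref{lem:post}(d) there is $\beta\in(0,1/2]$ such that
\begin{equation}\label{eq:beta}
p_N(Q^*)\ge2\beta\,p_N(Q)\qquad\text{whenever } L(m+1)\le t_N\le\infty .
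\end{equation}

\begin{definition}[Interior scales and good cubes]
Let $S(x)$ be the union of the intervals $[Lm,L(m+1))$ for which $x$ lies in the interior child of its level-$m$ cube. Put
\[
T(x,t)=\max_{0\le u\le t}\bigl(\beta u-|S(x)\cap[t-u,t]|\bigr).
\]
A cube $Q\in\D_m$ is \emph{good} if $T(\cdot,Lm)=0$ on $Q$.
\end{definition}

By \eqref{eq:beta} and Chernoff's bound, for $Q\in\D_m$ and any interval $I\subset[Lm,t_N]$,
\begin{equation}\label{eq:chernoff}
p_N\bigl(\,|S\cap I|\le\beta|I|\;\big|\;Q\bigr)\le Ce^{-c|I|}.
\end{equation}
Hence $T(\cdot,t)$ has exponential tails under $\mu$, uniformly in $t$. From one level to the next, $T$ becomes $(T+L\beta-L)_+$ at an interior step and $T+L\beta$ otherwise. Taking the positive part adds at most $L$, and only at a good cube. This gives a form of Pliss's lemma \cite{pliss}: for every $x$,
\begin{equation}\label{eq:pliss}
\#\{\text{good levels among }1,\dots,m\}\ge\#\{\text{interior steps among the first }m\}-\beta m .
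\end{equation}

\section{Contraction Structure of the Inverse Chain}\label{sec:contraction}

\subsection{A Single Step}

We write $\Delta$ for the increment of a quantity from $(k,x)$ to $(k+1,\Phi_kx)$.

\begin{lemma}[One-Step Identities]\label{lem:step}
The map $\Phi_k$ is a diffeomorphism with derivative $e^{-h_k}(I+\theta_k\Sigma)$. Moreover:
\begin{enumerate}
\item[(a)] $\phi_k:=\Delta f=\Delta\psi-\log\det(I+\theta\Sigma)$, and $\Delta\psi\le(\theta+\theta^2/2)\tr\Sigma$.
\item[(b)] $|\phi|+\sigma|\nabla\phi|\le Ch^2R^C$ and $\phi=\frac12\theta^2g+O(h^3R^C)$, where
\[
g=\tr\Sigma^2+\tr\Sigma-\Var_xY,\qquad g\,p=\sigma\dv\bigl(p\,\E_x[YZ]\bigr).
\]
\item[(c)] Up to errors $O(h^2R^C)$,
\[
\Delta\psi=\theta\tr\Sigma,\qquad \Delta\bigl(\tfrac12|\eps|^2+\tr\Sigma\bigr)=\theta\,(2\tr\Sigma-\Var_xY).
\]
\item[(d)] For some $c_0>0$, the quantity $\Theta_k=\sigma_k^nq_k\exp(c_0\log^2U_k)$ is non-increasing along every orbit.
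\item[(e)] $\Prob(R_k\ge e^{\delta t_k})\le Ce^{nt_k-c\delta^2t_k^2}$ for all $\delta>0$. Almost surely $\log R_k=o(t_k)$, and $x_k$ converges to a point of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $\hat x$ is $\Sigma$. So $\Phi_k$ is the gradient of a smooth strongly convex function and has the stated derivative. Since $(\Phi_kx-y)/\sigma_{k+1}=\eps-(1+\theta)Z$,
\begin{equation}\label{eq:tilt}
\Delta\psi=-\log\E_x\exp\bigl(\theta Y-\theta^2|Z|^2/2\bigr).
\end{equation}
The new posterior is the old one tilted by this exponential. Part (a) follows from the change of variables formula and Jensen's inequality, because $\E_xY=-\tr\Sigma$.

For (b) and (c), treat $\theta\in[0,e^M-1]$ as a variable. For each $\theta$ the tilted law is a posterior at a point where $R$ has grown by a bounded factor. The derivatives of our quantities in $\theta$ and $x/\sigma$ are polynomials in $\theta$, $\eps$, $(I+\theta\Sigma)^{-1}$ and moments of $Z$ under the two laws. By Lemma~\ref{lem:post}(b) they are $O(R^C)$.

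At $\theta=0$, formula \eqref{eq:tilt} gives $\phi=\partial_\theta\phi=0$ and $\partial^2_\theta\phi=g$ for all $x$. The $\theta$-derivatives of $\frac12|\eps|^2$ and $\tr\Sigma$ at $0$ are $-\Cov_x(\ip{\eps}{Z},Y)$ and $2\tr\Sigma+\Cov_x(|Z|^2,Y)$. Taylor's formula gives all the expansions.

For the divergence identity, differentiation under the integral gives
\[
\sigma\dv\bigl(p\,\E_x[YZ]\bigr)=p\,\E_x\bigl[\sigma\dv_x(YZ)+Y\ip{Z-\eps}{Z}\bigr].
\]
Here $\sigma D_xZ=-\Sigma$ and $\sigma\nabla_xY=Z+\Sigma Z-\Sigma\eps$. The expectation is therefore $(\tr\Sigma)^2+\tr\Sigma+\tr\Sigma^2-\E_xY^2=g$.

For (d), put $v=\theta\tr\Sigma$. Then $v\le CU$ and $\Delta U\le Cv$. The function $\log^2$ is increasing and concave on $[e,\infty)$, and $\log(1+v)/v$ is decreasing. Hence
\[
\Delta\log^2U\le Cv\,\frac{\log U}{U}\le C\log(1+v)\le C\log\det(I+\theta\Sigma)=-C\,\Delta\log(\sigma^nq).
\]

Finally $\Theta_0\le C$, so $q_k\le C\sigma_k^{-n}e^{-c\log^2R_k}$. Integration gives the tail bound in (e). The rest follows from Borel--Cantelli and $|x_{k+1}-x_k|\le Ch\sigma_kR_k$.
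\end{proof}

\subsection{Backward Contraction}

In units of the noise level an inverse step has derivative $(I+\theta\Sigma)^{-1}$. It contracts at a definite rate while the orbit is near $K$. Interior scales bring a backward orbit there.

\begin{theorem}[Backward Contraction]\label{thm:back}
There are constants $A_0,C_1$ with the following property. Take any orbit and any base point $\xi\in K$, and put $w_k=(x_k-\xi)/\sigma_k$. Let $i\le j$, $u=t_j-t_i$ and $W=2+|w_j|$.
\begin{enumerate}
\item[(a)] $|w_i|\le C(W+u^{3/5})$ and $\sum_{i\le k<j}\theta_k\tr\Sigma_k\le C(W^2+u^{6/5})$.
\item[(b)] The occupation time $\mathcal O=\sum_{i\le k<j}h_k\one\{|w_k|<A_0\}$ satisfies
\[
\mathcal O\ge\tfrac14|S(\xi)\cap[t_i,t_j]|-\tfrac18\beta u-C_1\log W .
\]
\item[(c)] $\|\partial w_i/\partial w_j\|\le\min\{1,\,W^Ce^{CT(\xi,t_j)-cu}\}$.
\item[(d)] If $|[t_i,t_j]\setminus S(\xi)|\le M$ and $u\ge C\log W$, then $|w_i|\le C$.
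\end{enumerate}
\end{theorem}

\begin{proof}
Put $z=(y-\xi)/\sigma_k$. Then
\begin{equation}\label{eq:w}
w_{k+1}=w_k+\theta_k\E_{x_k}z .
\end{equation}
Write $w=w_k$ and $e^\Lambda=\sigma^{-s}\int e^{\ip wz-|z|^2/2}d\mu$. By Jensen's inequality and (AR),
\[
\E_{x}\bigl[|z|^2/4-\ip wz\bigr]\le\log\E_x e^{|z|^2/4-\ip wz}\le C-\Lambda .
\]
Let $y_0\in K$ have coordinate $z_0$ with $|z_0|\le|w|$. Integrating over $B(y_0,\sigma/(2+|w|))$ gives $\Lambda\ge\ip w{z_0}-|z_0|^2/2-C\log(2+|w|)$. Squaring \eqref{eq:w}, we obtain
\begin{equation}\label{eq:drift}
|w_{k+1}|^2\ge|w_k|^2+\theta_k\Bigl(\tfrac12\tr\Sigma_k+2\ip{w_k}{z_0}-|z_0|^2-C\log(2+|w_k|)\Bigr).
\end{equation}

(a) Take $z_0=0$ and sum. The maximum $W_*$ of $2+|w_k|$ over $i\le k\le j$ satisfies $W_*^2\le CW^2+CuW_*^{1/3}$. The sum of traces is bounded by the same expression. Both claims follow.

(b) Put $\rho_k=\max(|w_k|,A_0)$ and $\tau_k=t_k-\log\rho_k+2L$, where $A_0\ge e^{2L}$ is large. With $z_0=0$, \eqref{eq:drift} gives $\Delta\log\rho\ge-\epsilon h_k$, where $\epsilon\to0$ as $A_0\to\infty$. In particular $\Delta\tau\le2h_k$.

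Suppose that $|w_k|\ge A_0$ and $\tau_k\in[Lm,L(m+1))\subset S(\xi)$. Then $e^{-2L}\rho_k\le\ell_m/\sigma_k\le\kappa\rho_k$. Choose $y_0$ from \eqref{eq:surround} in the direction of $w_k$. It satisfies $2\ip{w_k}{z_0}-|z_0|^2\ge\kappa e^{-2L}\rho_k^2$. Hence $\Delta\log\rho\ge c_1h_k$, with $c_1$ independent of the large constant $A_0$.

The sequence $\tau_k$ starts at or below $t_i$ and ends above $t_j-\log\rho_j$. Since $\Delta\tau\le2h_k\le2M$, it spends time at least $(L-2M)/2\ge L/4$ in each interval $[Lm,L(m+1))$ that it crosses. Summing the increments of $\log\rho$ gives
\[
\log\rho_j\ge c_1\Bigl(\tfrac14\bigl(|S(\xi)\cap[t_i,t_j]|-\log\rho_j-2L\bigr)-\mathcal O\Bigr)-\epsilon u .
\]
Fix $A_0$ so that $\epsilon\le c_1\beta/8$.

(c) By Lemma~\ref{lem:post}(c) the norm is at most $e^{-c\mathcal O}$. Apply (b) with $|S(\xi)\cap[t_i,t_j]|\ge\beta u-T(\xi,t_j)$.

(d) By (b), $\mathcal O>0$. Let $l\ge i$ be the first index with $|w_l|<A_0$. Part (b) on $[i,l]$ gives $t_l-t_i\le C$, and then (a) applies.
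\end{proof}

\subsection{Distortion and Escaping Orbits}

For a cube $Q\in\D_m$, let $j(Q)$ be the first index with $t_{j(Q)}\ge Lm$. When $Q$ is good and is clear from the context, we write
\[
\ell=\ell_m,\qquad j=j(Q),\qquad u_k=t_k-t_j,\qquad \lambda_Q=e^{f_j(\xi_Q)}.
\]
Note that $e^{-M}\ell\le\sigma_j\le\ell$ and $T(\xi_Q,t_j)\le M$.

\begin{proposition}[Distortion]\label{prop:dist}
\leavevmode
\begin{enumerate}
\item[(a)] For all $k$, all $\xi\in K$ and all $w$, $\;\sigma_k|\nabla f_k(\xi+\sigma_kw)|\le Ch\,(2+|w|+T(\xi,t_k))^C$.
\item[(b)] If $Q$ is good, $k\ge j$ and $|Px-\xi_Q|\le6\ell$, then $|f_k(x)-\log\lambda_Q|\le Ch\,(R_k(x)+u_k)^C$.
\item[(c)] If $Q$ is good, then $\Theta_j(\xi_Q+\sigma_jw)\le\lambda_Q\ell^s\exp\bigl(C\log^{6/5}(2+|w|)\bigr)$ for all $w$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $W=2+|w|$.

(a) We have $f_k(x_k)=\sum_{i<k}\phi_i(x_i)$. By Lemma~\ref{lem:step}(b) and Theorem~\ref{thm:back}(a),(c), the term with $t_k-t_i=u$ contributes at most $Ch^2(W+u)^C\min\{1,W^Ce^{CT-cu}\}$. There are at most $2/h$ terms per unit of $u$.

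(b) Follow the orbit of $x$ backwards to step $j$, with base point $Px$. Along it $R_i\le C(R_k+u_k)$, and $|x_j-\xi_Q|\le C\sigma_j(R_k+u_k)$. Sum the bounds on $\phi_i$, and apply (a) at step $j$.

(c) Let $(x_l)$ and $(x_l')$ be the orbits through $\xi_Q+\sigma_jw$ and $\xi_Q$ at step $j$. Apply Theorem~\ref{thm:back}(c) along the segment between these two points. For a large constant $C_2$,
\[
|x_l-x_l'|\le\sigma_le^{-c(t_j-t_l)}\qquad\text{whenever }t_j-t_l\ge C_2\log W .
\]
Let $i$ be the last such index, or $i=0$ if there is none. Summing the differences of $\phi_l$ over $l<i$ gives $f_i(x_i)\le f_i(x_i')+C$. Lemmas~\ref{lem:post}(a) and \ref{lem:step}(a), together with both parts of Theorem~\ref{thm:back}(a), give
\begin{align*}
f_i(x_i')&\le\log\lambda_Q+\psi_i(x_i')-\psi_j(\xi_Q)+\sum_{i\le l<j}\theta_l\tr\Sigma_l(x_l')\\
&\le\log\lambda_Q+st_i-st_j+C\log^{6/5}W .
\end{align*}
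To conclude, use $\Theta_j(x_j)\le\Theta_i(x_i)\le Ce^{f_i(x_i)-st_i}$.
\end{proof}

For a good cube $Q$ and $0<\delta\le1/4$, put $V=\sup_{k\ge j}R_ke^{-\delta u_k}$. Summing the step lengths gives
\begin{equation}\label{eq:path}
|x_k-x_N|+|x_k-Px_N|\le CV\ell\,e^{-(1-\delta)u_k}\qquad(j\le k\le N\le\infty).
\end{equation}

\begin{lemma}[Escaping Orbits]\label{lem:escape}
For $A\ge2$, let $\mathcal W(A)$ be the event that $V\ge A$ and $x_k\in Q$ for some $j\le k\le\infty$. Then
\[
\Prob(\mathcal W(A))\le C_\delta h^{-1}e^{-c\log^2A}\,\lambda_Q\ell^s .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step}(e) the supremum $V$ is almost surely attained. Consider the part of $\mathcal W(A)$ on which it is attained at step $k$ and lies in $[v,2v]$. By \eqref{eq:path}, both $x_j$ and $x_k$ lie in $B(\xi_Q,Cv\ell)$. Lemma~\ref{lem:step}(d) and Proposition~\ref{prop:dist}(c) give
\[
\sigma_k^nq_k(x_k)\le\lambda_Q\ell^s\exp\bigl(C\log^{6/5}v-c(\log v+\delta u_k)^2\bigr).
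\]
The probability of this part is at most $Cv^ne^{nu_k}$ times the right-hand side. Sum over $k$ and over $v=A,2A,4A,\dots$.
\end{proof}

\section{Two-Regime Structure of the Sampling Bias}\label{sec:regimes}

An error in one step need not show in the output, since later steps might cancel it. This section proves that in every good cube some error remains.

\begin{proposition}[Lasting Bias]\label{prop:bias}
There is a constant $l_0$ with the following property. For every good $Q\in\D_m$ and every $N\le\infty$ with $t_N\ge L(m+l_0)$, there is a function $G$ on $Q$ such that
\[
\int G\,dq_N(\cdot\mid Q)-\int G\,dp_N(\cdot\mid Q)\ge ch .
\]
For every $l\ge0$, the oscillation of $G$ on each subcube of level $m+l$ is at most $C2^{-l}$.
\end{proposition}

Both regimes use a gap placed deep inside $Q$. Given an integer $H_1\ge1$, descend from $Q$ through $H_1$ interior children to a cube $Q_1$ of size $\ell'=\ell_{m+H_1}$. By (AR), the $\epsilon\ell'$-neighbourhood of $K$ fills at most a proportion $C\epsilon^{n-s}$ of $B(\xi_{Q_1},\ell'/6)$. This ball therefore contains a point $o$ with
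\begin{equation}\label{eq:gap}
\rho:=\dist(o,K)\asymp\ell',\qquad \zeta:=Po\in Q_1 .
\end{equation}

\subsection{Regime I: Small Steps}

Let $b_Q(x)=(1-6|x-\xi_Q|/\ell)_+$. The function $b_Q\circ P$ vanishes outside $Q$. By Lemma~\ref{lem:post}(d) its $p_N$-integral has order $\ell^s$ for all $N\ge j$.

\begin{lemma}[Transfer to the Output]\label{lem:transfer}
If $h$ is small enough, $Q$ is good and $j\le N\le\infty$, then
\[
q_N(Q)\le C\lambda_Q\ell^s,\qquad \int b_Q\circ P\,dq_N=\lambda_Q\,(1+O(h))\int b_Q\circ P\,dp_N .
\]
\end{lemma}

\begin{proof}
Let $k_1$ be the smaller of $N$ and the first index with $u_k\ge3\log(1/h)$. Put $b=b_Q$, $A=h^{-\delta}$ and
\[
\Omega=\{|Px-\xi_Q|\le6\ell\},\qquad \chi_k=\one\{R_k\le A^5\},\qquad r_k=q_k/\lambda_Q-p_k .
\]
Fix $\delta$ small. For small $h$ and $j\le k\le k_1$, Lemma~\ref{lem:step}(b) and Proposition~\ref{prop:dist}(b) give
\begin{equation}\label{eq:r}
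|\phi_k|\le1,\qquad |r_k|\le Ch(R_k+u_k)^Cp_k\le p_k\qquad\text{on }\Omega\cap\{R_k\le2A^5\}.
\end{equation}
Lemma~\ref{lem:escape} gives $\Prob(\mathcal W(A))\le h\lambda_Q\ell^s$.

\emph{Up to step $k_1$.} Put $\mathcal I_k=\int b\chi_kr_k$ and $\tilde b=(b\chi_{k+1})\circ\Phi_k$. Then $\mathcal I_j=O(h\ell^s)$, and a change of variables gives
\[
\mathcal I_{k+1}-\mathcal I_k=\int(\tilde b-b\chi_k)\,r_k+\int\tilde b\,(1-e^{-\phi_k})\,p_k .
\]
Since $|\Phi_kx-x|\le Ch\sigma_kR_k$, one step changes $R$ by at most a factor $2$. Both integrands are therefore supported where \eqref{eq:r} holds. Moreover $|\tilde b-b\chi_k|$ and $|\tilde b-b|$ are at most
\[
C\bigl(hR_ke^{-u_k}+\one\{R_k>A^5/2\}\bigr)\one_\Omega\le C(he^{-u_k}+h^2)R_k^{1/\delta}\one_\Omega .
\]
By Lemma~\ref{lem:post}(d), the first integral is $O\bigl((1+u_k)^C(h^2e^{-u_k}+h^3)\ell^s\bigr)$. The second equals $\frac12\theta_k^2\int bgp_k+O(h^3\ell^s)$. Integration by parts in Lemma~\ref{lem:step}(b) gives $\int bgp_k=O(e^{-u_k}\ell^s)$. Summing over $k$, we find $\mathcal I_{k_1}=O(h\ell^s)$.

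We have $|b\circ P-b|\le6R_ke^{-u_k}\one_\Omega$. Hence replacing $b$ by $b\circ P$ in $\mathcal I_{k_1}$ costs $O(h\ell^s)$. Removing the cutoff costs the same, because an orbit with $x_{k_1}\in Q$ and $R_{k_1}>A^5$ belongs to $\mathcal W(A)$. This proves both claims when $N=k_1$.

\emph{After step $k_1$.} If $N>k_1$ and $V<A$, then \eqref{eq:path} gives $|Px_N-Px_{k_1}|\le h\ell$. The event $F=\{x_{k_1}\in\Omega,\ R_{k_1}\le A^5\}$ has probability at most $C\lambda_Q\ell^s$, and
\[
|b(Px_N)-b(Px_{k_1})|\le6h\one_F+\one_{\mathcal W(A)},\qquad \one_Q(x_N)\le\one_F+\one_{\mathcal W(A)} .
\]
Finally, the coupling in the proof of Lemma~\ref{lem:post}(d) gives $\int b\circ P\,dp_k=\int b\,d\mu+O(h\ell^s)$ for all $k\ge k_1$. Both claims follow.
\end{proof}

The error in Lemma~\ref{lem:transfer} is a fixed multiple of $h$. One long passage through a gap produces an arbitrarily large multiple.

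\begin{lemma}[Gain from a Gap]\label{lem:gain}
For every $B_*>0$ there are $l_*$ and $h_*>0$ with the following property. If $h\le h_*$, then every good $Q\in\D_m$ has a good subcube $Q'\in\D_{m+l_*}$ with $\lambda_{Q'}\ge e^{B_*h}\lambda_Q$.
\end{lemma}

\begin{proof}
Let $H$ be a large integer, and use \eqref{eq:gap} with $H_1=\lceil H^{1/10}\rceil$. Let $Q_2$ be the cube containing $\zeta$ that lies $H$ levels below $Q_1$. Descend from $Q_2$ through $H$ interior children to reach $Q'$. This cube is good because $\beta\le1/2$. Put $j_1=j(Q_1)$, $j_2=j(Q_2)$ and $j'=j(Q')$. We follow the orbit with $x_{j'}=\xi_{Q'}$. The constants $c,C$ below do not depend on $H$.

\emph{The two ends.} Theorem~\ref{thm:back}(d) with base point $\xi_{Q'}$ gives $|x_{j_2}-\xi_{Q'}|\le C\sigma_{j_2}$. Now take $\zeta$ as base point, so that $|w_{j_2}|\le C$. Theorem~\ref{thm:back}(a) gives $|w_k|\le CH^{3/5}$ for $j\le k\le j_2$. Using both base points, $R_k\le CH^{3/5}$ for $j\le k\le j'$. Theorem~\ref{thm:back}(d) on $[j,j_1]$ gives $|w_j|\le C$. Therefore
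\begin{equation}\label{eq:ends}
R_j+R_{j'}\le C,\qquad |f_j(x_j)-\log\lambda_Q|\le Ch .
\end{equation}

\emph{The orbit enters the gap.} Put $v=(o-\zeta)/\rho$ and $z=(y-\zeta)/\sigma_k$. Every $y\in K$ has $|y-o|\ge\rho$, which means $\ip zv\le\sigma_k|z|^2/(2\rho)$. Let $i$ be the first index with $t_i\ge L(m+2H_1)$. For $i\le k<j_2$, Lemma~\ref{lem:post}(b),(c) gives
\[
\E_{x_k}\ip zv=2\E_{x_k}\ip zv_+-\E_{x_k}|\ip zv|\le Ce^{-LH_1}H^{6/5}-cH^{-3/5}\le-cH^{-3/5}.
\]
Summing \eqref{eq:w} from $i$ to $j_2$ yields $\ip{w_i}{v}\ge cH^{2/5}$. Hence
\[
R_i\ge\frac{\rho-|x_i-o|}{\sigma_i}\ge\ip{w_i}v-\frac{\sigma_i|w_i|^2}{2\rho}\ge cH^{2/5}.
\]

\emph{The gain.} By Lemma~\ref{lem:post}(a) and \eqref{eq:ends}, along the orbit $\psi_i-\psi_j\ge cH^{4/5}$ and $\psi_{j'}-\psi_j\le CH$. Let $h$ be small in terms of $H$. Summing Lemma~\ref{lem:step}(c) gives
\[
\sum_{j\le k<i}\theta_k\tr\Sigma_k\ge cH^{4/5},\qquad \sum_{j\le k<j'}\theta_k\Var_{x_k}Y\le C+2\sum_{j\le k<j'}\theta_k\tr\Sigma_k\le CH .
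\]
The first sum covers a time of at most $CH^{1/10}$. By Cauchy--Schwarz, $\sum_{j\le k<i}\theta_k\tr\Sigma_k^2\ge cH^{3/2}$. Since $h\le\theta_k\le Ch$, Lemma~\ref{lem:step}(b) and \eqref{eq:ends} give
\[
\log\lambda_{Q'}-\log\lambda_Q\ge h\,(cH^{3/2}-CH)-C_Hh^2 .
\]
Choose first $H$ and then $h_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias} for small $h$]
Take $Q'$ from Lemma~\ref{lem:gain}, and put
\[
G=\ell^s\left(\frac{b_{Q'}\circ P}{\int b_{Q'}\circ P\,dp_N}-\frac{b_Q\circ P}{\int b_Q\circ P\,dp_N}\right).
\]
Its $p_N$-integral is zero. By Lemma~\ref{lem:transfer} its $q_N$-integral is at least $(B_*/2-C)h\lambda_Q\ell^s$, with $C$ independent of $B_*$. Fix $B_*=2C+2$ and divide by $q_N(Q)\le C\lambda_Q\ell^s$. As a function of $Px$, $G$ is $C/\ell$-Lipschitz, which gives the oscillation bound. This proves the proposition for all $h$ below a constant $h_0>0$.
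\end{proof}

\subsection{Regime II: Large Steps}

For $h\ge h_0$ we compare two tails. The sampler enters deep gaps fairly often, and the orbits that do so end at points which are very rare under $\mu$.

\begin{proof}[Proof of Proposition~\ref{prop:bias} for $h_0\le h\le1$]
Let $H$ be large, and use \eqref{eq:gap} with $H_1=\lceil H^{1/2}\rceil$. Let $i$ be the first index with $\sigma_i\le\rho/(2H)$, so that $u_i\asymp H^{1/2}$. Consider the orbits with $x_i\in B(o,\sigma_i)$. They satisfy $x_i\in Q$ and $\dist(x_i,K)\ge H\sigma_i$.

With base point $\zeta$, Theorem~\ref{thm:back}(a),(d) gives $|w_k|\le CH$ for $j\le k\le i$, and $|w_j|\le C$. Thus $\sigma_j^nq_j(x_j)\ge c\lambda_Q\ell^s$. There are at most $CH^{1/2}$ steps from $j$ to $i$, and each has $\det(I+\theta\Sigma)\le(CH^2)^n$. Therefore
\[
\Prob\bigl(x_i\in B(o,\sigma_i)\bigr)\ge e^{-CH^{1/2}\log H}\lambda_Q\ell^s .
\]
Apply Lemma~\ref{lem:escape} with $\delta=\min\{1/4,\beta/(16C_1)\}$ and $\log A=H^{1/3}$. For large $H$, at least half of this probability comes from orbits with $V<A$.

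Take such an orbit. Let $k$ be the first index with $t_k\ge t_i+H$, let $N\ge k$, and change the base point to $\xi=Px_N$. By \eqref{eq:path}, for large $H$ we have $|\xi-\xi_Q|\le\ell/3$, so $x_N\in Q$. Also
\[
|w_i|\ge H,\qquad \log(2+|w_k|)\le2\delta H .
\]
No index $l\in[i,k]$ has $|w_l|<A_0$, since Theorem~\ref{thm:back}(a) would then give $|w_i|\le CH^{3/5}$. By Theorem~\ref{thm:back}(b), $x_N$ therefore lies in
\[
E=\{x\in Q:\ |S(x)\cap[t_i,t_k]|\le\beta(t_k-t_i)\}.
\]
Since $V\ge2$ always, $q_N(Q)\le\Prob(\mathcal W(2))\le C\lambda_Q\ell^s$. With \eqref{eq:chernoff} we obtain
\[
q_N(E\mid Q)\ge e^{-CH^{1/2}\log H},\qquad p_N(E\mid Q)\le Ce^{-cH}.
\]
Fix $H$ so that the first bound is at least twice the second. The set $E$ is a union of cubes at most $CH$ levels below $Q$, so $G=\one_E$ has the required properties.
\end{proof}

\section{Geometry of the Output}\label{sec:geometry}

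\subsection{Lyapunov Exponents and Local Dimension}

The sum of the finite-time Lyapunov exponents of the chain is
\[
\mathcal L_k=t_k^{-1}\log\det D(\Phi_{k-1}\circ\cdots\circ\Phi_0)(x_0).
\]
For the law of the samples, the next formula plays the role that the Kaplan--Yorke formula has in \cite{dooms}.

\begin{proposition}[Dimension Formula]\label{prop:lyap}
Almost surely, the lower and upper local dimensions of $\nu$ at $x_\infty$ are $n+\liminf\mathcal L_k$ and $n+\limsup\mathcal L_k$.
\end{proposition}

\begin{proof}
Put $a_k=\sigma_k^nq_k(x_k)=q_0(x_0)\sigma_k^{n+\mathcal L_k}$. Fix a small $\delta>0$ and put $\rho_k=\sigma_k^{1-\delta}$. By Lemma~\ref{lem:step}(e), $\Prob(|x_\infty-x_k|>\rho_k)$ decays faster than any power of $\sigma_k$. By Fubini's theorem,
\[
\E\bigl[\nu(B(x_k,2\rho_k))/q_k(x_k)\bigr]\le C\rho_k^n .
\]
Markov's inequality and Borel--Cantelli give $\nu(B(x_\infty,\rho_k))\le a_k\sigma_k^{-(n+1)\delta}$ for all large $k$.

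Conversely, Proposition~\ref{prop:dist}(a) gives $\sigma_k|\nabla\log q_k|\le C(R_k+t_k)^C$. So for large $k$ we have $q_k\ge q_k(x_k)/2$ on $B(x_k,\sigma_k^{1+\delta})$. Also $a_k\ge\sigma_k^{n+1}$ eventually, because $\Prob(q_k(x_k)<\sigma_k,\ \dist(x_k,K)\le1)\le C\sigma_k$. The mass that travels farther than $\rho_k$ is negligible in comparison. Hence $\nu(B(x_\infty,3\rho_k))\ge ca_k\sigma_k^{n\delta}$ for large $k$. Let $\delta\to0$.
\end{proof}

\subsection{The Square Law}

Let $\mathcal A_N=\int\sqrt{q_Np_N}$ be the Hellinger affinity between the samples and the noised data.

\begin{theorem}[Square Law]\label{thm:main}
Let $\mu$ satisfy \textup{(AR)} and \textup{(NF)} with $0<s<n$, and let $M\ge1$. There are $c,C>0$ such that, for every $h\in(0,1]$ and every schedule with $h\le h_k\le Mh$:
\begin{enumerate}
\item[(a)] $\mathcal A_N\le e^{-ch^2t_N}$ whenever $t_N\ge C$.
\item[(b)] $\dim_P\nu\le s-ch^2$. In particular $\nu$ and $\mu$ are mutually singular.
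\end{enumerate}
\end{theorem}

\begin{proof}
Fix $N\le\infty$ and $m_1$ with $L(m_1+l_0)\le t_N$. Write $q=q_N$ and $p=p_N$. For a good cube $Q\in\D_m$ with $m\le m_1$, put
\[
d_l=\sum_{Q'\in\D_{m+l}}\bigl|q(Q'\mid Q)-p(Q'\mid Q)\bigr| .
\]
Take $G$ from Proposition~\ref{prop:bias}, and let $G_l$ equal $G(\xi_{Q'})$ on each subcube $Q'$ of level $m+l$. Then $G_0$ is constant, $|G_l-G_{l-1}|\le C2^{-l}$, and $G_l\to G$ uniformly. Hence $ch\le\sum_{l\ge1}2^{-l}d_l$.

So some $l=l(Q)\ge1$ has $d_l\ge ch\sqrt l$. Necessarily $l\le Ch^{-2}$. Two probability vectors at $\ell^1$-distance $d$ have affinity at most $e^{-d^2/8}$. Thus, with $\gamma=ch^2\le1/4$,
\begin{equation}\label{eq:loss}
\sum_{Q'\in\D_{m+l},\,Q'\subset Q}\sqrt{q(Q')p(Q')}\le e^{-\gamma l}\sqrt{q(Q)p(Q)} .
\end{equation}

Put $m_2=m_1+\lceil Ch^{-2}\rceil$. For $Q'\in\D_{m_2}$, let $\mathcal N_m(Q')$ count its good ancestors with level in $[m,m_1]$. We claim that for all $m\le m_2$ and $Q\in\D_m$,
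\[
\sum_{Q'\in\D_{m_2},\,Q'\subset Q}e^{\gamma\mathcal N_m(Q')}\sqrt{q(Q')p(Q')}\le\sqrt{q(Q)p(Q)} .
\]
For $m>m_1$ this is Cauchy--Schwarz. For $m\le m_1$ we use downward induction. If $Q$ is not good, apply the claim to its children and then Cauchy--Schwarz. If $Q$ is good, use $\mathcal N_m\le l+\mathcal N_{m+l}$ and \eqref{eq:loss}.

Summing over $\D_0$ gives $\sum e^{\gamma\mathcal N_0}\sqrt{qp}\le1$. By \eqref{eq:beta} and \eqref{eq:pliss},
\[
\sum e^{-2\gamma\mathcal N_0}p\le\Bigl[\bigl(1-2\beta(1-e^{-2\gamma})\bigr)e^{2\gamma\beta}\Bigr]^{m_1}\le e^{-\gamma\beta m_1}.
\]
Two applications of Cauchy--Schwarz now yield
\begin{equation}\label{eq:aff}
\sum_{\D_{m_2}}\sqrt{qp}\le\Bigl(\sum e^{\gamma\mathcal N_0}\sqrt{qp}\Bigr)^{1/2}\Bigl(\sum e^{-2\gamma\mathcal N_0}p\Bigr)^{1/4}\le e^{-\gamma\beta m_1/4}.
\end{equation}

(a) The left side of \eqref{eq:aff} is at least $\mathcal A_N$. Take $m_1$ as large as allowed.

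(b) Take $N=\infty$ and put $\gamma'=\gamma\beta/4$. Then $\sum_{\D_m}\sqrt{\nu(Q)\mu(Q)}\le C_he^{-\gamma'm}$ for all $m$. The cubes of level $m$ with $\nu(Q)\le e^{\gamma'm}\mu(Q)$ therefore have total $\nu$-mass at most $C_he^{-\gamma'm/2}$. By Borel--Cantelli, $\nu$-almost every $\xi$ satisfies $\nu(B(\xi,4\ell_m))\ge ce^{\gamma'm}\ell_m^s$ for all large $m$. Its upper local dimension is at most $s-\gamma'/L$. By (AR), sets of dimension below $s$ are $\mu$-null.
\end{proof}

\subsection{Sharpness of the Exponent}

\begin{theorem}[Matching Bounds]\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] $\mathcal A_N\ge1-Ch^2t_N$ for all $N$.
\item[(b)] If $n=1$, or if $\mu$ is a product of regular fractal measures on the line, then
\[
s-Ch^2\le\dim_P\nu\le s-ch^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A change of variables gives
\[
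\mathcal A_{k+1}=\int e^{-\phi_k/2}\sqrt{q_kp_k}\ge\mathcal A_k-\tfrac12\int\phi_k\,e^{f_k/2}p_k .
\]
Insert Lemma~\ref{lem:step}(b), integrate by parts, and apply Cauchy--Schwarz:
\[
\mathcal A_k-\mathcal A_{k+1}\le Ch^2\int R^C(\sigma|\nabla f_k|+h)\sqrt{q_kp_k}\le Ch^2\,\bigl\|R^C(\sigma|\nabla f_k|+h)\bigr\|_{L^2(p_k)} .
\]
Write $x=\xi+\sigma w$ with $\xi\sim\mu$ and $w$ standard Gaussian. By Proposition~\ref{prop:dist}(a) and the exponential tails of $T$, the norm is $O(h)$. There are at most $t_N/h$ steps.

(b) Only the lower bound remains, and we may assume that $h$ is small. Let $n=1$. We show that
\begin{equation}\label{eq:kl}
\E f_N(x_N)\le Ch^2(1+t_N),
\end{equation}
by a weighted variation estimate in the spirit of Lasota and Yorke \cite{ly}. Put $D_k=\sigma_k|f_k'(x_k)|$, and write $[X]=\sum_{k<N}h_k\E X_k$. All the expectations below are finite by Lemma~\ref{lem:step}(d) and Proposition~\ref{prop:dist}(a). Integration by parts in Lemma~\ref{lem:step}(b) gives, for some constant $a\ge1$,
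\begin{equation}\label{eq:kl1}
\E f_N\le Ch\,[U^aD]+Ch^2[U^a].
\end{equation}

\emph{Derivatives are controlled by moments.} Lemma~\ref{lem:step} gives
\[
D_{k+1}\le\frac{D_k+Ch^2U_k^C}{1+\theta_k\Sigma_k},\qquad U_{k+1}\le U_k-sh_k+2\theta_k\Sigma_k .
\]
Put $\omega=U+A_1$ with $A_1$ large in terms of $a$. Since $\Sigma\le CU$,
\[
\omega_{k+1}^{a+1}\le(\omega_k-sh_k)^{a+1}\Bigl(1+\frac{4\theta_k\Sigma_k}{\omega_k}\Bigr)^{a+1}\le(\omega_k^{a+1}-sh_k\omega_k^a)(1+\theta_k\Sigma_k).
\]
Multiply by the bound on $D_{k+1}$ and sum, using $D_0=0$. For some constant $a'\ge a$,
\begin{equation}\label{eq:kl2}
[U^aD]\le Ch\,[U^{a'}].
\end{equation}

\emph{Moments are controlled by derivatives.} Suppose that $x$ lies in an unbounded component of $\R\setminus K$, or in a bounded one at distance at least $\sigma$ from its midpoint. Then every $y\in K$ with $|y-Px|\ge\sigma R^{-1/2}$ has $|x-y|\ge\dist(x,K)+\sigma R^{-1/2}$. Compare with the mass of $B(Px,\sigma/R)$: such $y$ contribute at most $C\sigma^2R^Ce^{-c\sqrt R}$ to $\E_x|y-Px|^2$. Hence
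\begin{equation}\label{eq:edge}
\E_x|y-Px|^2\le C\sigma^2/R .
\end{equation}

Fix a large constant $A_2\ge\operatorname{diam}K$. For a bounded gap $\Gamma$, define $t_\Gamma\ge0$ by $|\Gamma|=A_2e^{-t_\Gamma}$. Call $x_k$ \emph{central} in $\Gamma$ if $t_k\ge t_\Gamma$ and $x_k$ is within $\sigma_k$ of the midpoint. If $x_k$ is not central in any gap and $R_k\ge A_2$, then \eqref{eq:edge} gives $U_{k+1}\le U_k-sh_k/2$. In every case $U_{k+1}\le(1+Ch)U_k$. Summing the increments of $U^{a'+1}$ gives
\begin{equation}\label{eq:kl3}
[U^{a'}]\le C(1+t_N)+C\,[U^{a'+1}\one_{\rm central}].
\end{equation}

For $t_k\ge t_\Gamma$, \eqref{eq:edge} shows that $\Phi_k$ moves the two ends of the central interval away from the midpoint. Since $\Phi_k$ is increasing, an orbit that is central at step $k$ was central at every step $i$ with $t_\Gamma\le t_i\le t_k$. At central points $R_k\asymp e^{t_k-t_\Gamma}$. If also $t_i\le t_\Gamma+1$, Lemma~\ref{lem:step}(d) therefore gives
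\[
\Prob(x_k\text{ is central in }\Gamma)\le Ce^{-c(t_k-t_\Gamma)^2}\sigma_i\sup_\Gamma q_i .
\]
Moreover
\[
\sigma_i\sup_\Gamma q_i\le\int_\Gamma(q_i+\sigma_i|q_i'|)\le C\,\E\bigl((U_i^{1/2}+D_i)\one_\Gamma(x_i)\bigr).
\]
Take $i=k$ when $t_k\le t_\Gamma+1$, and otherwise average over the admissible $i$. Summing over $k$ and over the disjoint gaps gives
\[
[U^{a'+1}\one_{\rm central}]\le C[U^{1/2}]+C[D].
\]
Insert this in \eqref{eq:kl3}. Young's inequality absorbs the first term, and \eqref{eq:kl2} absorbs the second when $h$ is small. Thus $[U^{a'}]\le C(1+t_N)$. Now \eqref{eq:kl1} and \eqref{eq:kl2} give \eqref{eq:kl}.

For a product measure the chain acts coordinatewise and $f_N$ is additive, so \eqref{eq:kl} holds again. Finally,
\[
(n+\mathcal L_N)t_N=\psi_N(x_N)-\psi_0(x_0)-f_N(x_N)\ge st_N-C-\psi_0(x_0)-f_N^+(x_N),
\]
and $\E f_N^+\le\E f_N+1$. By Fatou's lemma, $n+\limsup\mathcal L_N\ge s-Ch^2$ with positive probability. Proposition~\ref{prop:lyap} completes the proof.
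\end{proof}

\section{Practical Implications}\label{sec:practice}

A sampler used in practice stops at a positive noise level $\sigma=\sigma_N$. Its Hellinger error is $\mathsf H=(1-\mathcal A_N)^{1/2}$.

\begin{corollary}[Step Count and Coverage]
Under the hypotheses of Theorem~\ref{thm:main}, for all sufficiently small $\sigma$:
\begin{enumerate}
\item[(a)] $\mathsf H\asymp\min\{1,\,h\sqrt{\log(1/\sigma)}\}\asymp\min\{1,\,N^{-1}\log^{3/2}(1/\sigma)\}$.
\item[(b)] Some set of $p_N$-mass at most $\sigma^{ch^2}$ contains the sample with probability at least $1-\sigma^{ch^2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), combine Theorems~\ref{thm:main}(a) and \ref{thm:sharp}(a) with $h\asymp t_N/N$. For (b), the set $E=\{q_N\ge p_N\}$ satisfies $p_N(E)+q_N(E^c)\le\mathcal A_N$.
\end{proof}

Liang, Huang and Chen \cite{liang} bound the total variation error by a multiple of $k\log^3N/N$ for data of intrinsic dimension $k$, with $\log(1/\sigma)$ of order $\log N$. Their bound covers more general data and is explicit in $k$, while our constants depend on $\mu$. Part (a) gives the exact order for each fixed distribution in our class. No regular non-flat fractal is an easy instance for DDIM.

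\section{Conclusion}

With the exact score and logSNR steps of order $h$, DDIM loses at least $ch^2$ of dimension on every regular non-flat fractal. The iterated function system picture holds in a precise form for the inverse chain. The loss follows from the gaps of the data, which recur at every scale.

The finite-resolution law is two-sided in every ambient dimension. At zero noise we have proved the matching lower bound on the dimension only on the line and for products. Its extension to all regular non-flat sets remains open, as do the corresponding questions for learned scores and for schedules whose steps are not comparable.

\end{document}
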